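\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Low-rank bias of SGD in $L_2$-regularized linear networks:\\ A short proof that jumps are one-way}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent with weight decay can lower the approximate rank of a deep linear network trained on matrix completion, but with a small learning rate it cannot raise it. Wang and Jacot proved this by constructing nested sets $B_r$ that SGD never leaves and, for $r\ge1$, almost surely enters. We give a short, elementary proof of their theorem, for the same sets and with the same probability bound. Jensen's inequality reduces the problem to one singular vector at a time. The contribution $p\in[0,1]$ of that vector to the approximate rank then obeys a logistic inequality: with learning rate $\eta$ and ridge $\lambda$, one step turns it into at most $p-\eta\lambda p(1-p)$ plus a small error. The argument needs no derivatives of spectral functions, and it allows larger learning rates.
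\end{abstract}

\section{Introduction}

Deep Linear Networks (DLNs) $A_\theta=W_L\cdots W_1$ are a standard model for studying which of the many solutions that fit the data a training algorithm selects. At least three ingredients of training favor solutions of low rank:
\begin{enumerate}
\item An $L_2$ penalty on the weights acts on $A_\theta$ as a Schatten penalty with exponent $2/L$ \cite{dai}.
\item A small initialization leads the network to acquire its singular values one after another \cite{achl,li}.
\item The sampling noise of Stochastic Gradient Descent (SGD), combined with weight decay, moves the network from minima of high rank towards minima of low rank \cite{wj}.
\end{enumerate}
The third effect is irreversible. Wang and Jacot \cite{wj} prove that, for depth $L\ge3$, SGD falls into a region of approximately low rank and cannot climb out. Most of the work in their proof is a second-order analysis of a function of the spectrum of each layer. How much of that analysis is needed?

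We show that it can be replaced by an inequality in one real variable.

\subsection{Contributions}

We reprove the main theorem of \cite{wj}, including its quantitative forms (Theorems 3.2, B.1 and B.2 in the arXiv version). The difficult assertion is that a step of SGD preserves the bound on the approximate rank. Its original proof has three stages, and we replace each of them.

First, \cite{wj} expands the approximate rank to second order, using the gradient and Hessian formulas of Lewis and Sendov \cite{ls}. We apply the new weight matrix to the old singular vectors and use Jensen's inequality.

Second, \cite{wj} bounds the first-order term by telescoping powers of Gram matrices inside a trace and applying singular value inequalities to the pieces. We follow a single vector through the layers. The resulting error is linear in the imbalance between layers, where the earlier error involved its square root.

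Third, \cite{wj} concludes with three error lemmas, splitting into cases according to the current approximate rank and sorting the singular values by a threshold. We sum the logistic inequality.

The conditions we obtain for invariance are weaker than the original ones and do not depend on $r$. No result of \cite{wj} is assumed.

\subsection{Related Works}

The closest work is \cite{wj}, which contains the only earlier proof of the theorem that we know. We keep its sets, its observation that weight decay dominates the gradient on small singular values, and its two easy steps: the recursions for the norm and the imbalance, and the event that only $r$ columns are sampled for a while. Concavity of the rank surrogate also appears there, as the sign of a Hessian.

The conservation of the imbalance under gradient flow is used in \cite{ach,dhl}, and approximate balance under discrete steps in \cite{acgh}. The slow motion of small singular values in deep factorizations is described in \cite{achl}. The form of Jensen's inequality that we need is the classical Peierls inequality, see \cite{carlen}.

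Low-rank effects of SGD have also been studied beyond linear networks. Galanti et al.\ \cite{galanti} unroll weight decay to approximate a layer by a sum of recent low-rank gradients, an idea close to the one behind the jump. Chen et al.\ \cite{chen} study the attraction of SGD to invariant sets that represent simpler subnetworks.

\section{Setup}

Throughout, $L\ge3$ and $\theta=(W_1,\dots,W_L)$ with $W_\ell\in\mathbb R^{w_\ell\times w_{\ell-1}}$, $w_0=d_{in}$ and $w_L=d_{out}$. We put $n=\max_{0\le\ell\le L}w_\ell$ and $d=\min\{d_{in},d_{out}\}$.

\subsection{Matrix Completion}

A matrix $A^*$ is observed on a nonempty set $I$ of entries, and $C_1$ is an upper bound on $(A^*_{ij})^2$ for $(i,j)\in I$. The loss with ridge $\lambda>0$ is
\[
\mathcal L_\lambda(\theta)=\frac1{2|I|}\sum_{(i,j)\in I}(A_{\theta,ij}-A^*_{ij})^2+\frac\lambda2\|\theta\|^2 .
\]
This normalization gives the update analyzed in the appendix of \cite{wj}. For the one in its main text, replace $\lambda$ by $2\lambda$.

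\subsection{Stochastic Gradient Descent}

Let $\eta>0$ be the learning rate and write
\[
h=\eta\lambda,\qquad \rho=1-h .
\]
We always take $h\le1$. Each step draws $(i,j)$ uniformly from $I$, independently of the past. With $G=(A_{\theta,ij}-A^*_{ij})e_ie_j^\top$, it replaces $\theta$ by $\theta^+$, where
\begin{equation}\label{eq:sgd}
W_\ell^+=\rho W_\ell-\eta H_\ell,\qquad
H_\ell=W_{\ell+1}^\top\cdots W_L^\top\,G\,W_1^\top\cdots W_{\ell-1}^\top .
\end{equation}
The iterates are denoted by $\theta_0,\theta_1,\dots$.

\section{Main Results}

We recall the sets of \cite{wj} and their relation to the critical points of the loss. We then state the theorem and outline its proof, which is given in full in Appendices \ref{sec:statements}--\ref{sec:jump}.

\subsection{Sets of Approximately Low Rank}

The size and the imbalance of the parameters are
\[
N(\theta)=\max_\ell\|W_\ell\|_F^2,\qquad
\Delta(\theta)=\max_{\ell<L}\|D_\ell\|_\diamond,\qquad
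D_\ell=W_\ell W_\ell^\top-W_{\ell+1}^\top W_{\ell+1}.
\]
Here $\|\cdot\|_\diamond$ may be the operator, Frobenius or nuclear norm, and all results hold for each choice. The approximate rank of a matrix $W$ with singular values $s_k$ is
\[
F(W)=\sum_kf_\alpha(s_k^2),\qquad f_\alpha(x)=1-\max\{0,1-x/\alpha\}^2 .
\]
For positive $C,\alpha,\epsilon_1,\epsilon_2$ and an integer $r\ge0$, let
\[
B_r=\{\theta:\ N(\theta)\le C,\quad\Delta(\theta)\le\epsilon_1,\quad F(W_\ell)\le r+\epsilon_2\ \text{ for all }\ell\}.
\]
The operator norm gives the sets in the appendix of \cite{wj}. The Frobenius norm gives those in its main text, where our $\epsilon_1^2$ is called $\epsilon_1$.

As observed in \cite{wj}, these sets sort the critical points by rank. This explains the meaning of the theorem but is not used in its proof.

\begin{proposition}\label{prop:critical}
For $\epsilon_2<1$, $C$ large enough and $\alpha$ small enough, a critical point of $\mathcal L_\lambda$ lies in $B_r$ if and only if its layers have rank at most $r$.
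\end{proposition}

\subsection{One-way Jumps}

\begin{theorem}[Wang and Jacot]\label{thm:main}
Fix $\lambda>0$, $C\ge C_1/\lambda$ and $\epsilon_2\in(0,1)$. Take $\alpha$, then $\epsilon_1$, then $\eta$ small enough. For every $r\ge0$,
\[
\theta_t\in B_r\ \Longrightarrow\ \theta_{t+1}\in B_r .
\]
Moreover, let $1\le r\le d$, let $\theta_t$ be arbitrary, and let $\eta$ also be small enough in terms of $N(\theta_t)$. For all $T$ above a threshold of order $(\eta\lambda)^{-1}$, up to logarithmic factors,
\[
\mathbb P(\theta_{t+T}\in B_r\mid\theta_t)\ge(r/d)^T .
\]
Finally, $\mathbb P(\exists T:\theta_{t+T}\in B_r\mid\theta_t)=1$.
\end{theorem}

The case $r>d$ needs no separate treatment, since $B_d\subset B_r$.

\begin{proof}[Outline of the proof]
(1) The bounds on $N$ and $\Delta$ are preserved, as one sees by expanding a square. For the rank, let $(x_k)$ be an orthonormal eigenbasis of $W_\ell^\top W_\ell$ and put $p_k=f_\alpha(\|W_\ell x_k\|^2)$. Jensen's inequality bounds $F(W_\ell^+)$ by $\sum_kf_\alpha(\|W_\ell^+x_k\|^2)$. Along a direction with singular value $s$, weight decay has an effect of order $\lambda s^2$ and the data an effect of order $s^L$. This gives
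\[
f_\alpha(\|W_\ell^+x_k\|^2)\le\rho p_k+hp_k^2+\text{error}.
\]
Now $\sum p_k\le r+\epsilon_2$ forces $\sum p_k^2\le r+\epsilon_2^2$, and the gain $h\epsilon_2(1-\epsilon_2)$ pays for the errors.

(2) After a deterministic time, the bounds on $N$ and $\Delta$ hold forever. If SGD then samples only $r$ columns for long enough, the other columns of $W_1$ decay. The same Jensen inequality bounds $F(W_1)$ and passes the bound on to the other layers.
\end{proof}

To illustrate the explicit conditions, let $\lambda\searrow0$ with the data, the architecture and $\epsilon_2$ fixed. Invariance holds with
\[
C\asymp\lambda^{-1},\qquad\alpha\asymp\lambda^{\frac{L+2}{L-2}},\qquad
\epsilon_1\asymp\lambda^{L}\alpha,\qquad\eta\asymp\lambda^{3L}\alpha .
\]
For the same $C$ and $\alpha$, the conditions of \cite[Theorem B.1]{wj} require $\epsilon_1=O(\lambda^{2L+1}\alpha^2)$ and $\eta=O(\lambda^{4L+1}\alpha^2)$.

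The dependence of $\eta$ on the starting point is also present in \cite[Theorem B.2]{wj}, and it is necessary. Take all widths equal to $1$, $A^*=0$ and all weights equal to $w$. Then $w^+=w(\rho-\eta w^{2L-2})$, so $|w|$ at least doubles at every step once $\eta w^{2L-2}\ge3$.

\section{Conclusion}

The irreversibility of rank jumps comes down to a scalar fact: up to a small error, SGD pushes down every fractional contribution to the approximate rank at a logistic rate. Since the estimates hold for each sampled entry, randomness is needed only to produce the jump. The lower bound on the probability of a jump remains exponentially small in $1/(\eta\lambda)$, and we have not addressed its true order.

\newpage
\appendix

\noindent The appendices contain the following.
\begin{itemize}
\item Appendix \ref{sec:statements} states the two halves of Theorem \ref{thm:main} with explicit constants.
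\item Appendix \ref{sec:prelim} records two convexity facts.
\item Appendices \ref{sec:closed} and \ref{sec:jump} prove the two halves.
\item Appendix \ref{sec:compare} checks that the constants of \cite{wj} are covered.
\item Appendix \ref{sec:critical} proves Proposition \ref{prop:critical}.
\end{itemize}

\section{Low Rank Bias}\label{sec:statements}

Put $\Gamma(c)=2(C_1+c^L)c^{L-1}$, which increases with $c$, and
\[
\Gamma=\Gamma(C),\qquad\gamma=\sqrt{2(C_1+C^L)},\qquad
\delta=C^{L/2}\min\Big\{1,\frac{L^2\epsilon_1}{2C}\Big\},\qquad E=2\gamma\delta+\eta\Gamma .
\]

\begin{theorem}\label{thm:closed}
Let $r\ge0$ and $0<\epsilon_2<1$, and assume
\begin{gather}
C_1\le2\lambda C,\qquad\eta\Gamma\le\lambda C,\qquad2\eta\Gamma\le(1+\rho)\lambda\epsilon_1,\label{A1}\\
\gamma\alpha^{(L-2)/2}\le\lambda,\label{A2}\\
2nE\le\lambda\alpha\epsilon_2(1-\epsilon_2).\label{A3}
\end{gather}
If $\theta\in B_r$, then $\theta^+\in B_r$, whichever entry is sampled.
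\end{theorem}

\begin{theorem}\label{thm:jump}
Let $1\le r\le d$ and $N(\theta_0)\le C_0$ with $C_0>0$, and assume
\begin{gather}
C_1\le\lambda C,\qquad2\eta\Gamma(C_0)\le\rho\lambda C,\qquad2\eta\Gamma\le\rho\lambda\epsilon_1,\label{J1}\\
\epsilon_1\le C,\qquad4(L-1)\epsilon_1\le\alpha\epsilon_2.\label{J2}
\end{gather}
Let $T_0,T_1$ be nonnegative integers with
\[
T_0\ge\frac1h\log\frac{2C_0}{\epsilon_1},\qquad T_1\ge\frac1{2h}\log\frac{4C}{\alpha\epsilon_2}.
\]
Then for every $K\ge1$,
\[
\mathbb P\big(\theta_{T_0+kT_1}\in B_r\text{ for some }1\le k\le K\big)\ge1-\big(1-(r/d)^{T_1}\big)^K .
\]
\end{theorem}

These two statements imply Theorem \ref{thm:main}. Choose $\alpha$ to satisfy \eqref{A2}. Since $\delta\to0$ as $\epsilon_1\to0$, every small $\epsilon_1$ satisfies \eqref{J2} and $4n\gamma\delta<\lambda\alpha\epsilon_2(1-\epsilon_2)$. All remaining conditions then hold for small $\eta$. Apply Theorem \ref{thm:jump} to the chain started at $\theta_t$, first with $K=1$ and $T=T_0+T_1$, then with $K\to\infty$.

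\section{Preliminaries of Proofs}\label{sec:prelim}

On $[0,\infty)$, the function $f_\alpha$ is concave, nondecreasing and $(2/\alpha)$-Lipschitz, with $f_\alpha(0)=0$ and $f_\alpha\le1$.

\begin{lemma}[Peierls]\label{lem:jensen}
For every orthonormal basis $(x_k)$ of the domain of $W$,
\[
F(W)\le\sum_kf_\alpha(\|Wx_k\|^2),
\]
with equality if the $x_k$ are eigenvectors of $W^\top W$.
\end{lemma}
\begin{proof}
Let $(v_m)$ be an orthonormal eigenbasis of $W^\top W$, with eigenvalues $s_m^2$. Then $\|Wx_k\|^2=\sum_m\langle x_k,v_m\rangle^2s_m^2$, so concavity gives $f_\alpha(\|Wx_k\|^2)\ge\sum_m\langle x_k,v_m\rangle^2f_\alpha(s_m^2)$. Sum over $k$. The equality case is the definition of $F$.
\end{proof}

\begin{lemma}\label{lem:squares}
Let $r\ge0$ be an integer and $0<\epsilon<1$. If $p\in[0,1]^m$ and $\sum p_k\le r+\epsilon$, then $\sum p_k^2\le r+\epsilon^2$.
\end{lemma}
\begin{proof}
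The convex function $\sum p_k^2$ attains its maximum over this polytope at a vertex. A vertex has at most $r$ coordinates equal to $1$ and at most one in $(0,1)$. If there is such a coordinate, the constraint on the sum is tight, so the coordinate equals $\epsilon$.
\end{proof}

We also use \emph{transposition}: replace $\theta$ by $(W_L^\top,\dots,W_1^\top)$ and transpose $A^*$ and $I$. This commutes with \eqref{eq:sgd} and preserves $N$, $\Delta$ and membership in $B_r$.

\section{Proof of Theorem \ref{thm:closed}}\label{sec:closed}

\subsection{Approximate Balance}

The following computation is the one in \cite{wj}.

\begin{lemma}\label{lem:step}
For any $\theta$, with $N=N(\theta)$, we have $\|G\|_F^2\le2(C_1+N^L)$, $\|H_\ell\|_F^2\le\Gamma(N)$ and
\[
N(\theta^+)\le\rho^2N+\tfrac12\rho\eta C_1+\eta^2\Gamma(N),\qquad
\Delta(\theta^+)\le\rho^2\Delta(\theta)+2\eta^2\Gamma(N).
\]
\end{lemma}
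\begin{proof}
The bounds on $G$ and $H_\ell$ follow from $(a-b)^2\le2a^2+2b^2$ and the submultiplicativity of the Frobenius norm. The definition of $H_\ell$ gives
\begin{equation}\label{eq:identities}
\operatorname{Tr}(W_\ell^\top H_\ell)=A_{\theta,ij}(A_{\theta,ij}-A^*_{ij})\ge-\tfrac14C_1,\qquad
H_\ell W_\ell^\top=W_{\ell+1}^\top H_{\ell+1}.
\end{equation}
Expanding $\|\rho W_\ell-\eta H_\ell\|_F^2$ and using the first relation bounds $N(\theta^+)$. By the second relation, the cross terms in $D_\ell^+$ cancel:
\[
D_\ell^+=\rho^2D_\ell+\eta^2\big(H_\ell H_\ell^\top-H_{\ell+1}^\top H_{\ell+1}\big).
\]
Since $\|MM^\top\|_\diamond\le\|M\|_F^2$ for every $M$, this bounds $\Delta(\theta^+)$.
\end{proof}

For $\theta\in B_r$, the lemma and \eqref{A1} give
\[
N(\theta^+)\le(\rho^2+\rho h+h)C=C,\qquad
\Delta(\theta^+)\le\big(\rho^2+h(1+\rho)\big)\epsilon_1=\epsilon_1 .
\]
It remains to bound $F(W_\ell^+)$.

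\subsection{The Gradient Along a Singular Vector}

\begin{lemma}\label{lem:vector}
Suppose $N(\theta)\le C$ and $\Delta(\theta)\le\epsilon_1$, where $\epsilon_1\ge0$. If $x$ is a unit vector with $W_\ell^\top W_\ell x=s^2x$ and $s\ge0$, then
\[
|\langle W_\ell x,H_\ell x\rangle|\le\gamma(s^L+\delta).
\]
\end{lemma}
\begin{proof}
We may assume $s>0$. Start from the unit vectors $u_\ell=W_\ell x/s$ and $v_\ell=x$, and send them to the two ends of the network:
\[
u_k=W_ku_{k-1}\quad(\ell<k\le L),\qquad v_m=W_m^\top v_{m+1}\quad(1\le m<\ell).
\]
Then $\langle W_\ell x,H_\ell x\rangle=s\,u_L^\top Gv_1$ and $\|G\|_F\le\gamma$, so it suffices to prove
\begin{equation}\label{eq:product}
s\|u_L\|\|v_1\|\le s^L+\delta .
\end{equation}
Dividing the layers by $\sqrt C$ and $\epsilon_1$ by $C$ reduces \eqref{eq:product} to the case $C=1$. Now $s$ and all $\|u_k\|,\|v_m\|$ are at most $1$. Thus \eqref{eq:product} is clear if $\delta=1$, and we may take $\delta=L^2\epsilon_1/2$.

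Consider the residuals $\xi_k=W_k^\top W_ku_{k-1}-s^2u_{k-1}$ for $k>\ell$. From $W_\ell W_\ell^\top u_\ell=s^2u_\ell$ and $W_{k+1}^\top W_{k+1}=W_kW_k^\top-D_k$ we get
\[
\xi_{\ell+1}=-D_\ell u_\ell,\qquad\xi_{k+1}=W_k\xi_k-D_ku_k .
\]
Hence $\|\xi_k\|\le L\epsilon_1$, and
\[
\|u_k\|^2=s^2\|u_{k-1}\|^2+\langle u_{k-1},\xi_k\rangle\le\Big(s\|u_{k-1}\|+\frac{L\epsilon_1}{2s}\Big)^2 .
\]
By transposition, also $\|v_m\|\le s\|v_{m+1}\|+L\epsilon_1/(2s)$.

The product $P=\|u_k\|\|v_m\|$ equals $1$ at $k=m=\ell$. Raising $k$ or lowering $m$ by one replaces $P$ by at most $sP+L\epsilon_1/(2s)$, because the other factor is at most $1$. After $L-1$ such moves, $\|u_L\|\|v_1\|\le s^{L-1}+L^2\epsilon_1/(2s)$, which is \eqref{eq:product}.
\end{proof}

\subsection{Approximate Rank}

Let $\theta\in B_r$ and let $x,s$ be as in Lemma \ref{lem:vector}. With $p=f_\alpha(s^2)$, we claim the logistic inequality
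\begin{equation}\label{eq:logistic}
f_\alpha(\|W_\ell^+x\|^2)\le\rho p+hp^2+\frac{2\eta E}\alpha .
\end{equation}
If $s^2\ge\alpha$, then $p=1$ and there is nothing to prove. Otherwise put $y=s^2/\alpha\in[0,1)$, so that $1-p=(1-y)^2$ and $p\le2y$. By \eqref{A2} and $L\ge3$,
\[
2\gamma s^L\le2\lambda s^2y^{(L-2)/2}\le2\lambda s^2\sqrt y\le\lambda s^2(1+y).
\]
Expanding the square and applying Lemma \ref{lem:vector} therefore gives
\begin{align*}
\|W_\ell^+x\|^2&\le\rho^2s^2+2\rho\eta\gamma(s^L+\delta)+\eta^2\Gamma\\
&\le\rho s^2(1+hy)+\eta E\ \le\ \alpha(\rho y+hy^2)+\eta E .
\end{align*}
Since $1-\rho y-hy^2=(1-y)(1+hy)\ge0$ and $(1+hy)^2\ge1+hp$,
\[
f_\alpha\big(\alpha(\rho y+hy^2)\big)=1-(1-p)(1+hy)^2\le1-(1-p)(1+hp)=\rho p+hp^2 .
\]
As $f_\alpha$ is nondecreasing and $(2/\alpha)$-Lipschitz, \eqref{eq:logistic} follows.

Now sum \eqref{eq:logistic} over an orthonormal eigenbasis of $W_\ell^\top W_\ell$. It has at most $n$ elements, and the corresponding values $p_k$ satisfy $\sum p_k=F(W_\ell)\le r+\epsilon_2$. Lemmas \ref{lem:jensen} and \ref{lem:squares} yield
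\[
F(W_\ell^+)\le\rho(r+\epsilon_2)+h(r+\epsilon_2^2)+\frac{2n\eta E}\alpha
=r+\epsilon_2-\frac\eta\alpha\big(\lambda\alpha\epsilon_2(1-\epsilon_2)-2nE\big).
\]
By \eqref{A3} this is at most $r+\epsilon_2$, so $\theta^+\in B_r$. \qed

\section{Proof of Theorem \ref{thm:jump}}\label{sec:jump}

It suffices to treat the nuclear norm, since it gives the smallest of the three sets $B_r$. Write $N_t=N(\theta_t)$ and $\Delta_t=\Delta(\theta_t)$.

\paragraph{Reaching approximate balance.}
By Lemma \ref{lem:step}, \eqref{J1} and $\epsilon_1\le C$,
\begin{align*}
N_{t+1}&\le\rho(\rho N_t+hC)\le\rho\max\{N_t,C\}&&\text{if }N_t\le\max\{C_0,C\},\\
\Delta_{t+1}&\le\rho(\rho\Delta_t+h\epsilon_1)\le\rho\max\{\Delta_t,\epsilon_1\}&&\text{if }N_t\le C .
\end{align*}
Let $\tau$ be the first time with $N_\tau\le C$. The first line gives $N_t\le\rho^tC_0$ for $t\le\tau$, and $N_t\le C$ for $t\ge\tau$. Since $\rho\le e^{-h}$, we have $2\rho^{T_0}C_0\le\epsilon_1\le C$, so $\tau\le T_0$. Starting from $\Delta_\tau\le2N_\tau\le2\rho^\tau C_0$, the second line gives $\Delta_t\le\max\{2\rho^tC_0,\epsilon_1\}$ for $t\ge\tau$. Hence, for every sequence of samples,
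\[
N_t\le C\quad\text{and}\quad\Delta_t\le\epsilon_1\qquad\text{for all }t\ge T_0 .
\]

\paragraph{The jump.}
By transposition, assume $d=d_{in}$. Let $J$ be a set of $r$ columns with the most observed entries, so that a sample falls in $J$ with probability at least $r/d$. Call a block of $T_1$ consecutive steps \emph{good} if all its samples fall in $J$. We show that a good block starting at a time $t\ge T_0$ ends in $B_r$.

For $j\notin J$, each step of the block has $Ge_j=0$, hence $H_1e_j=0$, so it multiplies $W_1e_j$ by $\rho$. At the end of the block, Lemma \ref{lem:jensen} in the standard basis gives
\[
F(W_1)\le r+\frac2\alpha\sum_{j\notin J}\|W_1e_j\|^2\le r+\frac2\alpha\rho^{2T_1}C\le r+\frac{\epsilon_2}2 .
\]
Next apply Lemma \ref{lem:jensen} to $W_{\ell+1}$, in an orthonormal eigenbasis $(x_k)$ of $W_\ell W_\ell^\top$. We have $\|W_{\ell+1}x_k\|^2=\|W_\ell^\top x_k\|^2-x_k^\top D_\ell x_k$ and $F(W_\ell^\top)=F(W_\ell)$, so
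\[
F(W_{\ell+1})-F(W_\ell)\le\frac2\alpha\sum_k|x_k^\top D_\ell x_k|\le\frac2\alpha\operatorname{Tr}|D_\ell|\le\frac{2\epsilon_1}\alpha\le\frac{\epsilon_2}{2(L-1)} ,
\]
where $|D_\ell|=(D_\ell^2)^{1/2}$. Thus $F(W_\ell)\le r+\epsilon_2$ for all $\ell$, and the block ends in $B_r$.

The $K$ blocks starting at $T_0,\,T_0+T_1,\dots,\,T_0+(K-1)T_1$ are good independently, each with probability at least $(r/d)^{T_1}$. The theorem follows. \qed

\section{Comparison with the Original Constants}\label{sec:compare}

\paragraph{Invariance.}
In our notation, the hypotheses of \cite[Theorem B.1]{wj} include $C_1\le2\lambda C$, $\epsilon_2<1/2$, condition \eqref{A2}, and
\[
4\eta(\Gamma+\lambda^2C)\le C_1,\qquad
\eta(2\Gamma+\lambda^2\epsilon_1)\le2\lambda\epsilon_1,\qquad
\max\big\{L\sqrt{\Gamma\epsilon_1},\ \eta(\Gamma+\lambda^2C)\big\}\le\frac{\lambda\alpha\epsilon_2}{32n(r+1)} .
\]
The first inequality gives $h\le1/2$ and $\eta\Gamma\le\lambda C$. The second is the last condition in \eqref{A1}. Since $\min\{1,a\}\le\sqrt a$, we have $\gamma\delta\le L\sqrt{\Gamma\epsilon_1}$. The third therefore gives $2nE\le\frac3{16}\lambda\alpha\epsilon_2$, which implies \eqref{A3}. So Theorem \ref{thm:closed} covers the whole original range of parameters.

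\paragraph{Jumps.}
The hypotheses of \cite[Theorem B.2]{wj} are $C_1\le\lambda C$ and
\[
4\eta(\Gamma(C_0)+\lambda^2C_0)\le C_1,\qquad2\eta(\Gamma+\lambda^2C)\le\lambda\epsilon_1 .
\]
The smallness of $\epsilon_1$ is specified in its proof \cite[Theorem E.2]{wj}, as $4(n-r)(L-1)\epsilon_1\le\alpha\epsilon_2$ with $r<n$. This implies the second condition in \eqref{J2}. The first, $\epsilon_1\le C$, then excludes only a degenerate case: if it fails, $F(W)\le2C/\alpha<\epsilon_2$ whenever $\|W\|_F^2\le C$, so $B_r$ does not depend on $r$.

The second displayed inequality gives $h\le1/2$ and $2\eta\Gamma\le\lambda(\epsilon_1-2hC)\le\rho\lambda\epsilon_1$. The first gives $2\eta\Gamma(C_0)\le C_1/2\le\rho\lambda C$. Thus \eqref{J1} holds. Our bound on $T_0$ and the probability $(r/d)^{T_1}$ are those of \cite{wj}, and our bound on $T_1$ drops a factor $n-r$ inside the logarithm.

\section{Rank of Critical Points}\label{sec:critical}

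We prove Proposition \ref{prop:critical} under the conditions $C_1\le4\lambda C$ and \eqref{A2}. At a critical point, $\lambda W_\ell=-\mathbb E H_\ell$, where the expectation is over the sampled entry. Averaging \eqref{eq:identities} gives $\lambda\|W_\ell\|_F^2\le C_1/4$ and $D_\ell=0$, so $N(\theta)\le C$ and $\Delta(\theta)=0$. Lemma \ref{lem:vector} with $\epsilon_1=0$ then gives $\lambda s^2\le\gamma s^L$ for each singular value $s$ of $W_\ell$. By \eqref{A2}, either $s=0$ or $s^2\ge\alpha$. Hence $F(W_\ell)=\operatorname{Rank}W_\ell$, and this integer is at most $r+\epsilon_2$ exactly when it is at most $r$. \qed

\end{document}
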